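\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\tow}{\stackrel{w}{\to}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Strong representation by matching ranks]{Strong representation of weak convergence by matching ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\varphi_n$ be measurable mappings from probability spaces $(S_n,\mu_n)$ into a separable metric space $S_0$, and suppose that $\mu_n\varphi_n^{-1}$ converges weakly to a Borel probability measure $\mu_0$. The strong representation theorem provides random elements $X_n$ with distributions $\mu_n$ such that $\varphi_n(X_n)\to X_0$ almost surely. We give a short direct proof. The points of each space are sorted in dictionary order, and $X_n$ is drawn so that its rank is within $1/n$ of the rank of $X_0$. No form of Skorokhod's theorem is assumed. The argument needs no completeness, no remainder measures, no choice of a rate of refinement and no Borel--Cantelli lemma.
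\end{abstract}

\section{Introduction and main result}

In 1956 Skorokhod \cite{Sk} showed that weakly convergent probability measures on a Polish space are the distributions of almost surely convergent random elements. Dudley \cite{Du68} proved that separability is enough, and Wichura \cite{Wi} that it is needed only for the support of the limit.

In random matrix theory the underlying space changes with the dimension, and what converges is a function of the matrix, such as its spectral distribution. A representation that keeps the whole matrix was given by Bai and Liang \cite{BL} for Polish spaces and by Bai, Liang and Vervaat \cite{BLV} for separable metric spaces. It is the main theorem of Bai and Hu \cite{BH}, and the purpose of this paper is to simplify its proof.

We write $\tow$ for weak convergence, $X\sim\mu$ when $X$ has distribution $\mu$, and $\lambda$ for Lebesgue measure on $[0,1]$. Metric spaces carry their Borel $\sigma$-fields. The theorem reads as follows.

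\begin{theorem}\label{th1}
Let $\mu_0$ be a probability measure on a separable metric space $(S_0,\varrho)$. For $n\ge1$, let $(S_n,\mathscr S_n,\mu_n)$ be a probability space and $\varphi_n:S_n\to S_0$ a measurable mapping. If $\mu_n\varphi_n^{-1}\tow\mu_0$, then some probability space $(\Omega,\mathscr F,P)$ carries $S_n$-valued random elements $X_n\sim\mu_n$, $n\ge0$, such that $\varphi_n(X_n)\to X_0$ almost surely.
\end{theorem}

\begin{remark}
Taking every $S_n$ to be a separable metric space gives Theorem 1.1 of \cite{BH}. Taking $S_n=S_0$ and $\varphi_n$ the identity gives the theorems of Skorokhod and Dudley. That $S_n$ needs no topology for $n\ge1$ is known: Dudley \cite{Du85} treats even nonmeasurable mappings (see also \cite[Section 1.10]{VW}). Our contribution is the proof.
\end{remark}

Earlier proofs are of two kinds. The first kind starts from the classical representation theorem. In \cite{BH} the disjoint union of the $S_n$ is metrized, Dudley's theorem is applied to it, and measurable mappings are approximated by continuous ones. For standard Borel spaces one can use a transfer argument instead \cite[Chapter 6]{Ka}.

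The second kind constructs the coupling directly; see \cite{Wi}, \cite[Theorem 6.7]{Bi}, \cite[Section 1.10]{VW} and \cite{Th}. There $S_0$ is partitioned into small cells. The two measures give slightly different masses to a cell, so the $n$-th measure is split into a part that can be matched with $\mu_0$ and a remainder. One then chooses how fast the partition may be refined as $n$ grows, and shows that the remainder is used only finitely often.

We cut both measures into $n$ slices of mass \emph{exactly} $1/n$ and match the slices in order. Nothing is left over, and there is no rate to choose. The only fact about weak convergence that we use is the portmanteau theorem.

The ingredients have precedents. Listing cells in dictionary order and laying their masses along $[0,1]$ is Skorokhod's idea \cite{Sk}. He passes from $[0,1]$ to the space by a limit, which requires completeness; we go from the space to $[0,1]$. Our rank is a version of the classical randomized distributional transform \cite{Ru}. Drawing $X_n$ from an independent array of conditional distributions is a device of the direct proofs above, and the closest of them, Thorisson's \cite{Th}, also labels points by sequences coming from continuity sets. We have not seen the matching of equal slices used for this theorem.

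Section 2 contains the proof and some remarks on it. The two elementary lemmas it uses are proved in Section 3, and Section 4 recalls how the theorem is applied to random matrices.

\section{Proof of Theorem \ref{th1}}

Let $\varphi_0$ be the identity of $S_0$ and put $\nu_n=\mu_n\varphi_n^{-1}$ for $n\ge0$. By Lemma \ref{lem1}, $S_0$ has a base of open sets $B_1,B_2,\dots$ such that
\begin{equation}\label{conv}
\nu_n(A)\to\nu_0(A)\qquad\text{for all }A\in\mathscr A,
\end{equation}
where $\mathscr A$ is the countable algebra generated by the $B_k$.

\medskip\noindent\textbf{Step 1. Ranks.}
Give each $y\in S_0$ the infinite word
$$
w(y)=(\one_{B_1}(y),\one_{B_2}(y),\dots),
$$
and compare words in dictionary order. For $n\ge0$, equip $T_n=S_n\times[0,1]$ with the measure $m_n=\mu_n\times\lambda$. Order the points $(x,u)$ of $T_n$ by the word $w(\varphi_n(x))$, using $u$ to break ties. That is, $(x',u')\prec(x,u)$ if $w(\varphi_n(x'))<w(\varphi_n(x))$, or if these words are equal and $u'<u$. The \emph{rank} of $z\in T_n$ is
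\begin{equation}\label{rank}
r_n(z)=m_n\{z'\in T_n:\ z'\prec z\}.
\end{equation}
By Lemma \ref{lem2}, $r_n$ is uniformly distributed on $[0,1]$ under $m_n$.

\medskip\noindent\textbf{Step 2. The coupling.}
For $n\ge1$, divide $[0,1]$ into disjoint intervals $I_{n1},\dots,I_{nn}$ of length $1/n$. Each slice $T_{nj}=r_n^{-1}(I_{nj})$ has $m_n$-measure $1/n$. Any countable family of probability spaces has a product \cite[Theorem 8.2.2]{Du02}, so we may take independent random elements
$$
Z_0\sim m_0,\qquad Z_{nj}\sim m_n(\,\cdot\mid T_{nj})\quad(1\le j\le n<\infty),
$$
with $Z_{nj}$ taking its values in $T_{nj}$. Put $R=r_0(Z_0)$, and for $n\ge1$ define
$$
Z_n=Z_{nj}\quad\text{on the event }\{R\in I_{nj}\}.
$$
Since $R$ is uniform and independent of the $Z_{nj}$, the distribution of $Z_n$ is $\frac1n\sum_j m_n(\,\cdot\mid T_{nj})=m_n$. Hence the first coordinate $X_n$ of $Z_n$ has distribution $\mu_n$ for every $n\ge0$. By construction,
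\begin{equation}\label{close}
|r_n(Z_n)-R|\le 1/n\qquad(n\ge1).
\end{equation}

\medskip\noindent\textbf{Step 3. Convergence.}
Almost surely $R$ avoids the countable set $\{\nu_0(A):A\in\mathscr A\}$. Fix such an outcome, and fix $k$ with $X_0\in B_k$. As the $B_k$ form a base, it suffices to show that $\varphi_n(X_n)\in B_k$ for all large $n$.

Let $w_k(y)$ consist of the first $k$ letters of $w(y)$, and put
$$
L=\{y:w_k(y)<w_k(X_0)\},\qquad M=\{y:w_k(y)\le w_k(X_0)\}.
$$
Both sets belong to $\mathscr A$, and $X_0\in M\setminus L\subset B_k$. If $A$ is either of them, then every point of $\varphi_n^{-1}(A)\times[0,1]$ precedes every other point of $T_n$ that lies outside this set. So \eqref{rank} gives, for all $n\ge0$,
\begin{equation}\label{sides}
\begin{aligned}
\varphi_n(X_n)\in A\ &\Longrightarrow\ r_n(Z_n)\le\nu_n(A),\\
\varphi_n(X_n)\notin A\ &\Longrightarrow\ r_n(Z_n)\ge\nu_n(A).
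\end{aligned}
\end{equation}
The case $n=0$ yields $\nu_0(L)\le R\le\nu_0(M)$, and both inequalities are strict by the choice of the outcome. By \eqref{conv} and \eqref{close},
$$
\nu_n(L)<r_n(Z_n)<\nu_n(M)\qquad\text{for all large }n.
$$
For these $n$, \eqref{sides} forces $\varphi_n(X_n)\in M\setminus L\subset B_k$. This proves the theorem. \hfill$\Box$

\begin{remark}
The base can be chosen from $\mu_0$ alone, and the hypothesis $\nu_n\tow\mu_0$ enters only in Step 3. The coupling is therefore defined for any sequence $(\mu_n,\varphi_n)$. Outside a single null set, $\varphi_n(X_n)\to X_0$ along every subsequence on which $\nu_n\tow\mu_0$.
\end{remark}

\begin{remark}
Measurable mappings cause no extra work here. The reduction to continuous mappings in \cite{BH} calls for a continuous map $S_n\to S_0$ that agrees with $\varphi_n$ outside a set of small measure. Such a map need not exist: consider $\one_{[0,1/2]}$ as a map from $([0,1],\lambda)$ to $\{0,1\}$.
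\end{remark}

The same argument covers Wichura's setting.

\begin{theorem}
Theorem \ref{th1} remains true for an arbitrary metric space $S_0$, provided that $\mu_0(E)=1$ for some separable Borel set $E$.
\end{theorem}

\noindent\textbf{Proof.}
In the proof of Lemma \ref{lem1}, take the centres $a_i$ dense in $E$. Then \eqref{conv} still holds, and the $B_k$ include a neighbourhood base at every point of $E$. The proof above uses the base property only at $X_0$, which lies in $E$ almost surely. \hfill$\Box$

\section{Some lemmas}

Both lemmas are standard in substance. We prove them so that the whole argument can be checked here.

\begin{lemma}\label{lem1}
If $\nu_n\tow\nu_0$ on a separable metric space $(S_0,\varrho)$, then there is a countable base of open sets, depending only on $\nu_0$, such that $\nu_n(A)\to\nu_0(A)$ for every $A$ in the algebra it generates.
\end{lemma}

\noindent\textbf{Proof.}
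Let $a_1,a_2,\dots$ be dense. Only countably many spheres with a given centre have positive $\nu_0$-measure. So for all $i,l\ge1$ there is an open ball with centre $a_i$ and radius in $(1/l,2/l)$ whose boundary is $\nu_0$-null. These balls form a base: if $\varrho(y,a_i)<1/l$, the corresponding ball contains $y$ and lies within distance $3/l$ of $y$.

The Borel sets $A$ with $\nu_0(\partial A)=0$ form an algebra, since $\partial(A^c)=\partial A$ and $\partial(A\cup A')\subset\partial A\cup\partial A'$. For every such set, $\nu_n(A)\to\nu_0(A)$ by the portmanteau theorem \cite[Theorem 2.1]{Bi}. \hfill$\Box$

\begin{lemma}\label{lem2}
For every $n\ge0$, the function $r_n$ in \eqref{rank} is measurable and is uniformly distributed on $[0,1]$ under $m_n$.
\end{lemma}

\noindent\textbf{Proof.}
The relation $z'\prec z$ is built from countably many comparisons of measurable real functions. It is therefore product measurable, and $r_n$ is measurable by Fubini's theorem.

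Let $\zeta_0,\dots,\zeta_p$ be independent with distribution $m_n$. Their second coordinates are almost surely distinct, so exactly one of them comes last in the order $\prec$. By Fubini's theorem and symmetry,
$$
\int r_n^{\,p}\,dm_n=P(\zeta_1\prec\zeta_0,\dots,\zeta_p\prec\zeta_0)=\frac1{p+1}\qquad(p\ge1).
$$
These are the moments of $\lambda$. By the Weierstrass approximation theorem, moments determine a distribution on $[0,1]$. \hfill$\Box$

\section{Applications}

We close with a typical use of the theorem, taken from \cite{BH}. It turns an almost sure limit theorem into one in probability. We state the general principle first.

\begin{example}\label{ex1}
Let $\xi_n$ be random elements of measurable spaces $S_n$. Let $\varphi_n:S_n\to S$ and $\psi_n:S_n\to S'$ be measurable mappings into separable metric spaces, and fix $a\in S$ and $b\in S'$. Suppose that, for all copies $X_n$ of the $\xi_n$ on a common probability space, $\varphi_n(X_n)\to a$ almost surely implies $\psi_n(X_n)\to b$ almost surely. Then $\varphi_n(\xi_n)\to a$ in probability implies $\psi_n(\xi_n)\to b$ in probability.

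Indeed, Theorem \ref{th1} with $\mu_0=\delta_a$ supplies copies with $\varphi_n(X_n)\to a$ almost surely. Hence $\psi_n(X_n)\to b$ almost surely, and $\psi_n(\xi_n)$ has the same distribution as $\psi_n(X_n)$.
\end{example}

\begin{example}
Write $F^{\mathbf A}$ for the empirical distribution of the eigenvalues of a Hermitian matrix $\mathbf A$. Let $\mathbf Y_n$ be an $n\times N$ matrix, where $N=N(n)$ and $n/N\to c\in(0,\infty)$. Assume that its entries are independent and have one fixed distribution with mean $0$ and variance $1$. Let $\mathbf T_n$ be a random $n\times n$ nonnegative definite Hermitian matrix independent of $\mathbf Y_n$, and put
$$
\mathbf B_n=N^{-1}\mathbf T_n^{1/2}\mathbf Y_n\mathbf Y_n^*\mathbf T_n^{1/2}.
$$
Silverstein \cite{Si} proved that if $F^{\mathbf T_n}\tow H$ almost surely for a nonrandom probability measure $H$, then $F^{\mathbf B_n}\tow F$ almost surely, where $F$ is a nonrandom probability measure determined by $c$ and $H$. He makes no further assumption on the dependence between different $n$.

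Apply Example \ref{ex1} with $\xi_n=(\mathbf Y_n,\mathbf T_n)$, $\varphi_n(\xi_n)=F^{\mathbf T_n}$ and $\psi_n(\xi_n)=F^{\mathbf B_n}$, taking for $S=S'$ the probability measures on $\mathbb R$ with the L\'evy metric. It follows that $F^{\mathbf T_n}\to H$ in probability implies $F^{\mathbf B_n}\to F$ in probability.
\end{example}

\begin{thebibliography}{99}

\bibitem{BH}
Z.~D. Bai and J. Hu.
Strong representation of weak convergence.
arXiv:1309.6940, 2013.

\bibitem{BL}
Z.~D. Bai and W.~Q. Liang.
Strong representation of weak convergence.
Technical Report 85-29, Center for Multivariate Analysis, University of Pittsburgh, 1985.

\bibitem{BLV}
Z.~D. Bai, W.~Q. Liang and W. Vervaat.
Strong representation of weak convergence.
Technical report, Department of Statistics, University of North Carolina at Chapel Hill, 1987.

\bibitem{Bi}
P. Billingsley.
\emph{Convergence of Probability Measures}, 2nd edition.
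Wiley, 1999.

\bibitem{Du68}
R.~M. Dudley.
Distances of probability measures and random variables.
\emph{Ann. Math. Statist.}, 39:1563--1572, 1968.

\bibitem{Du85}
R.~M. Dudley.
An extended Wichura theorem, definitions of Donsker class, and weighted empirical distributions.
In \emph{Probability in Banach Spaces V}, Lecture Notes in Mathematics 1153. Springer, 1985.

\bibitem{Du02}
R.~M. Dudley.
\emph{Real Analysis and Probability}.
Cambridge University Press, 2002.

\bibitem{Ka}
O. Kallenberg.
\emph{Foundations of Modern Probability}, 2nd edition.
Springer, 2002.

\bibitem{Ru}
L. R\"uschendorf.
On the distributional transform, Sklar's theorem, and the empirical copula process.
\emph{J. Statist. Plann. Inference}, 139:3921--3927, 2009.

\bibitem{Si}
J.~W. Silverstein.
Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices.
\emph{J. Multivariate Anal.}, 55:331--339, 1995.

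\bibitem{Sk}
A.~V. Skorokhod.
Limit theorems for stochastic processes.
\emph{Theory Probab. Appl.}, 1:261--290, 1956.

\bibitem{Th}
H. Thorisson.
Convergence in density in finite time windows and the Skorohod representation.
arXiv:1508.07838, 2015.

\bibitem{VW}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\bibitem{Wi}
M.~J. Wichura.
On the construction of almost uniformly convergent random variables with given weakly convergent image laws.
\emph{Ann. Math. Statist.}, 41:284--291, 1970.

\end{thebibliography}

\end{document}
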